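\documentclass[technote]{IEEEtran}

\usepackage{amsmath}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{On Log-concavity of Spiked Eigenvalue Densities and the Critical Order of the Marcum Q Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, for each $n\geq 2$, the ordered eigenvalues of the $n\times n$ Gaussian $\beta$-ensemble with one spike have a log-concave density for all spike sizes if and only if $\beta\geq\beta_0\approx 0.569$. The same threshold governs multivariate total positivity of order two. The case $n=2$ is a theorem of Yu (2011) on the generalized Marcum Q function. As a consequence, the real rank-one Baik--Ben Arous--P\'ech\'e laws are log-concave. With two spikes, both properties can fail at $\beta_0$.
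\end{abstract}

\begin{keywords}
Dirichlet distribution; log-concavity; modified Bessel function; spiked random matrix; total positivity.
\end{keywords}

\section{Introduction}
The generalized Marcum Q function $Q_\nu(a,b)$ is the probability that a noncentral $\chi$ variable, with $2\nu$ degrees of freedom and noncentrality $a^2$, exceeds $b$. Yu \cite{Y11} showed that the density of this variable is log-concave for every $a$ exactly when $\nu\geq\nu_0\approx 0.78449776$. Here $\nu_0$ is the root in $(1/2,3/2)$ of
\begin{equation}
\label{nu0}
r_\nu(\sqrt{5-2\nu})=\frac{3-2\nu}{\sqrt{5-2\nu}},
\end{equation}
where $r_\nu=I_\nu/I_{\nu-1}$ is a ratio of modified Bessel functions. This constant looks like an accident of one special function. We ask whether it persists when $Q_\nu$ is viewed as the smallest case of a random matrix distribution.

Let $n\geq 2$ and $\beta>0$, and throughout put
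$$k=\beta/2,\qquad \nu=(\beta+1)/2.$$
The Gaussian $\beta$-ensemble with a spike of size $a\in\mathbf{R}$ \cite{BV13} is the symmetric tridiagonal matrix $T$ with independent entries $T_{11}\sim N(a,1)$, $T_{ii}\sim N(0,1)$ for $i\geq2$, and $T_{i,i+1}\sim\chi_{(n-i)\beta}/\sqrt2$. For $\beta=1$ its spectrum has the law of that of a Gaussian orthogonal ensemble (GOE) matrix plus a fixed matrix of rank one. When $a=0$, the squared first coordinates $D_1,\dots,D_n$ of the unit eigenvectors are Dirichlet$(k,\dots,k)$ and independent of the eigenvalues $x_j$ \cite{DE02}. The spike tilts this law by $e^{aT_{11}}$, and $T_{11}=\sum_j D_jx_j$. Hence the ordered eigenvalues have density
\begin{equation}
\label{dens}
f_a(x)\propto \Delta(x)^\beta e^{-|x|^2/2}M(ax),\quad x_1>\dots>x_n,
\end{equation}
where
$$\Delta(x)=\prod_{i<j}|x_i-x_j|,\qquad M(x)=\E\exp\Big(\sum_j D_jx_j\Big).$$
If $n=2$ then $(x_1-x_2)^2=(T_{11}-T_{22})^2+4T_{12}^2$, so
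$$\Pr(x_1-x_2>\sqrt2\,b)=Q_\nu(|a|/\sqrt2,\,b).$$

A density $f$ is multivariate totally positive of order two (MTP$_2$) if $f(x)f(x')\leq f(x\wedge x')f(x\vee x')$ for all $x,x'$. Our main result says that Yu's threshold does not move with $n$. Put $\beta_0=2\nu_0-1\approx 0.5689955$.

\begin{theorem}
\label{main}
For each fixed $n\geq 2$ the following are equivalent: (i) $f_a$ is log-concave for all $a\in\mathbf{R}$; (ii) $f_a$ is MTP$_2$ for all $a\in\mathbf{R}$; (iii) $\beta\geq\beta_0$.
\end{theorem}

The small-spike criterion of \cite[Proposition 1]{Y11} also extends, for a much simpler reason.

\begin{proposition}
\label{small}
For each fixed $n\geq2$, the density $f_a$ is log-concave for all $\beta>0$ if and only if $|a|\leq\sqrt2$.
\end{proposition}

The difficulty in Theorem~\ref{main} is that $M$ is log-\emph{convex}, so it works against the other factors in (\ref{dens}). We control it by the following inequality, which bounds the negative covariances of an exponentially tilted Dirichlet distribution. Write $\partial_i=\partial/\partial x_i$ and
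$$y(t)=t^2r_\nu'(t),\qquad Y_\beta=\sup_{t>0}y(t).$$

\begin{theorem}
\label{cov}
For all $\beta>0$, $n\geq2$, $x\in\mathbf{R}^n$ and $i\neq j$,
\begin{equation}
\label{ineq}
-(x_i-x_j)^2\,\partial_i\partial_j\log M(x)\leq Y_\beta.
\end{equation}
For each $n$ and $\beta$ the constant is best possible.
\end{theorem}

Real matrices are covered, since $\beta_0<1$. In particular we obtain a result for the spiked covariance model of principal component analysis.

\begin{corollary}
\label{wish}
Consider either (\ref{dens}) with $\beta\geq\beta_0$, or a real $n\times n$ Wishart matrix with $N\geq n+1$ degrees of freedom and covariance $I+\theta ee^{\top}$, where $|e|=1$ and $\theta>-1$. The ordered eigenvalues have a log-concave, MTP$_2$ density and are positively associated. Each eigenvalue, and each gap between two eigenvalues, has a log-concave density, distribution function and survival function.
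\end{corollary}

Near the phase transition of Baik, Ben Arous and P\'ech\'e \cite{BBP05}, the largest eigenvalue has a limit law $F_{\beta,w}$, $w\in\mathbf{R}$, constructed for all $\beta$ by Bloemendal and Vir\'ag \cite{BV13}. It is the law of $-\Lambda_0$, where $\Lambda_0<\Lambda_1<\cdots$ are the eigenvalues of the stochastic Airy operator with boundary condition $f'(0)=wf(0)$.

\begin{corollary}
\label{bbp}
If $\beta\geq\beta_0$ and $w\in\mathbf{R}$, then $(\Lambda_0,\dots,\Lambda_m)$ has a log-concave law for every $m$, and $F_{\beta,w}$ has a log-concave density.
\end{corollary}

Concerning earlier work, Dykstra and Hewett \cite{DH78} proved positive dependence of Wishart eigenvalues for identity covariance. Without a spike, (\ref{dens}) is log-concave and MTP$_2$ factor by factor, for every $\beta>0$. Baslingker, Krishnapur and Madiman \cite{BKM} used this to prove that the Tracy--Widom laws are log-concave, and Corollary~\ref{bbp} follows their passage to the limit. For $\beta=2$, log-concavity with any number of spikes follows from the Karlin--McGregor formula and Pr\'ekopa's theorem; see \cite[Section 10.3]{GR26} and \cite{HY26} for recent uses of log-concavity in that setting. The determinantal formula is special to $\beta=2$. For $\beta<2$ and a nonzero spike, we know of no earlier result on the log-concavity of (\ref{dens}) beyond the case $n=2$ in \cite{Y11}.

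The restriction to one spike in Theorem~\ref{main} is necessary. For a vector of spikes $\mathbf{a}\in\mathbf{R}^n$, the density is (\ref{dens}) with $M(ax)$ replaced by the multivariate Bessel function $\mathcal{B}_{\mathbf{a}}(x)$; see \cite[Proposition 3.2]{PX26}.

\begin{theorem}
\label{two}
Let $n=3$. There exist $\mathbf{a}=(a_1,a_2,0)$ and $\beta_1>\beta_0$ such that, for $\beta_0\leq\beta\leq\beta_1$, this density is neither log-concave nor MTP$_2$.
\end{theorem}

Two questions that we do not settle are
\begin{itemize}
\item whether the eigenvalue density of a GOE matrix plus an arbitrary symmetric matrix is log-concave;
\item whether $F_{\beta,w}$ remains log-concave for $\beta<\beta_0$.
\end{itemize}

Section~II contains the proofs. Theorem~\ref{cov} is proved by showing that a violation of (\ref{ineq}) would produce a critical point, and that no such point exists when $n\geq3$. We also supply an analytic argument for the one step that \cite{Y11} checked numerically, so no proof here depends on computation.

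\section{Proof of Main Results}
For $L>0$ and $x\in\mathbf{R}^n$, let $S=(S_1,\dots,S_n)$ have density proportional to $\prod_j s_j^{k-1}e^{x_js_j}$ on the simplex $s_j\geq0$, $\sum_j s_j=L$. The normalizing constant is proportional to
$$Z(L)=\frac{L^{nk-1}}{\Gamma(nk)}M(Lx),$$
which is the convolution of the $n$ functions $s^{k-1}e^{x_js}/\Gamma(k)$. Put
$$m_j=\E S_j=\partial_j\log Z,\quad c=-\mathrm{Cov}(S_1,S_2)=-\partial_1\partial_2\log Z.$$
Given some of the coordinates of $S$, the rest have a law of the same form, with smaller $n$ and $L$.

When $n=2$, the integral formula \cite{AS72} (9.6.18) shows that $\phi(t)=\log\E e^{t(D_1-D_2)}$ satisfies $\phi'=r_\nu$, and
\begin{equation}
\label{n2}
\log M(x_1,x_2)=\frac{x_1+x_2}{2}+\phi\Big(\frac{x_1-x_2}{2}\Big).
\end{equation}
The left side of (\ref{ineq}) then equals $y(|x_1-x_2|/2)$.

\begin{lemma}
\label{limit}
(i) If $x_j-x_i\to\infty$ and $L$ stays bounded, then $m_i\to0$, uniformly in the other coordinates of $x$.

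(ii) Let $I\subset\{3,\dots,n\}$. Suppose $x_j\to-\infty$ for $j\in I$, the other $x_j$ converge, and $L$ has a finite positive limit. Then the moments of $(S_1,S_2)$ converge to those of the limiting system with the indices in $I$ deleted.
\end{lemma}
\begin{IEEEproof}
Condition on all coordinates except $S_i$ and $S_j$, and let $\ell=S_i+S_j\leq L$. By (\ref{n2}), the conditional mean of $S_i$ is $(\ell/2)\{1-r_\nu(\ell(x_j-x_i)/2)\}$. Since $r_\nu\geq0$ and $r_\nu(t)\to1$ as $t\to\infty$, this gives (i). For (ii), condition on $S_j$, $j\in I$. Their sum tends to zero in mean by (i), and the conditional moments are bounded and continuous in the parameters.
\end{IEEEproof}

Inverting the Laplace transform gives the contour formula familiar from the theory of spiked models \cite{F13,M12}:
$$Z(L)=\frac1{2\pi{\rm i}}\int e^{Lz}\prod_j(z-x_j)^{-k}\,{\rm d}z.$$
The contour begins and ends at $-\infty$ and encircles the $x_j$ counterclockwise. For a rational function $R$ with real poles, define
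$$\langle R\rangle=\frac1{2\pi{\rm i}Z}\int R(z)e^{Lz}\prod_j(z-x_j)^{-k}\,{\rm d}z,$$
with the poles also inside the contour. Then $\langle1\rangle=1$ and $m_j=\langle k/(z-x_j)\rangle$. Integration by parts yields
\begin{equation}
\label{parts}
\Big\langle R'+R\Big(L-\sum_j\frac{k}{z-x_j}\Big)\Big\rangle=0.
\end{equation}
For real $u,v$ put
$$K(u,v)=\Big\langle\frac1{z-u}\Big\rangle\Big\langle\frac1{z-v}\Big\rangle-\Big\langle\frac1{(z-u)(z-v)}\Big\rangle,$$
so that $c=k^2K(x_1,x_2)$.

\begin{lemma}
\label{pos}
If $u=\max_jx_j$ and $v\leq u$, then $K(u,v)>0$.
\end{lemma}
\begin{IEEEproof}
By translation assume $u=0$. Define
$$G(L)=\int_0^Le^{vs}Z(L-s)\,{\rm d}s,\qquad H(L)=\int_0^LG(s)\,{\rm d}s.$$
Then $G=Z\langle1/(z-v)\rangle$ and $H=Z\langle1/(z(z-v))\rangle$. Also $Z=G'-vG$ and $Z\langle1/z\rangle=G-vH$. Thus
$$Z^2K(0,v)=G^2-HG'.$$
Now $G$ equals $L^{nk}$ times an analytic function that is positive at $0$, so $G^2-HG'>0$ for small $L$. Suppose this expression has a first zero $L_0>0$, and let $\gamma=G(L_0)/H(L_0)$. Then $G'(L_0)=\gamma G(L_0)$. Since $G/H$ decreases on $(0,L_0]$, the function $F=G-\gamma H$ is nonnegative on $[0,L_0]$, and it vanishes at both ends.

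Differentiating the Laplace transform of $G$ gives
\begin{equation}
\label{volt}
LG(L)=\int_0^L\kappa(s)G(L-s)\,{\rm d}s,
\end{equation}
where $\kappa(s)=e^{vs}+k\sum_je^{x_js}$ is nonincreasing. Differentiate (\ref{volt}), subtract $\gamma$ times (\ref{volt}), and set $L=L_0$. We get
\begin{align*}
G(L_0)&=\int_0^{L_0}\kappa(s)F'(L_0-s)\,{\rm d}s\\
&=\int_0^{L_0}\kappa'(s)F(L_0-s)\,{\rm d}s\leq0,
\end{align*}
which contradicts $G>0$.
\end{IEEEproof}

{\bf Remark 1.} Lemma~\ref{pos} says that $H$ is strictly log-concave. The use of (\ref{volt}) at a first point of failure is in the spirit of Yamazato's work on self-decomposable laws \cite{Ya78}.

Until Theorem~\ref{cov} is proved, fix $x_1=0$ and $x_2=-1$. Then $c$ is the left side of (\ref{ineq}) for $(i,j)=(1,2)$ at the point $Lx$. By symmetry and translation, it suffices to bound $c$ as a function of $(L,x_3,\dots,x_n)$. Since $1/(z(z+1))=1/z-1/(z+1)$, we have $c=m_1m_2-k(m_1-m_2)$. That is,
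\begin{equation}
\label{AB}
c=AB+k^2,\qquad A=m_1+k>0,\quad B=m_2-k.
\end{equation}
The next lemma is the main step.

\begin{lemma}
\label{crit}
If $n\geq3$, there is no point $(L,x_3,\dots,x_n)$ at which $B>0$, $\partial c/\partial L\geq0$, and $\partial_jc=0$ for all $j\geq3$.
\end{lemma}
\begin{IEEEproof}
Suppose there is such a point. With all quantities evaluated there, define
\begin{align*}
q(z)&=B\Big(\frac kz-m_1\Big)+A\Big(\frac k{z+1}-m_2\Big),\\
\mu(u)&=\Big\langle\frac{q}{z-u}\Big\rangle=-k\{BK(0,u)+AK(-1,u)\}.
\end{align*}
The function $\mu$ is smooth on $\mathbf{R}$, and $\langle q\rangle=0$. Differentiating (\ref{AB}) under the integral sign gives $\partial c/\partial L=\langle zq\rangle$ and $\partial_jc=k\mu(x_j)$ for $j\geq3$. Hence
\begin{equation}
\label{first}
\delta\equiv\langle zq\rangle\geq0,\qquad \mu(x_j)=0\quad(j\geq3).
\end{equation}
If $\max_ix_i$ were attained at some $j\geq3$, Lemma~\ref{pos} would give $\mu(x_j)<0$. So $x_j<0$ for all $j\geq3$, and Lemma~\ref{pos} shows that $K(0,u)>0$ for all $u<0$.

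We now derive a differential equation for $\mu$. Fix $u<0$ different from every $x_j$, and apply (\ref{parts}) to $R=qp$, where $p(z)=z(z+1)/(z-u)$. This gives $\langle q'p\rangle+\langle qJ\rangle=0$ with
$$J(z)=p'(z)+p(z)\sigma(z),\qquad \sigma(z)=L-\sum_{j=1}^n\frac k{z-x_j}.$$
Direct expansion, using $B(m_1+k)=A(m_2-k)$, shows that
$$z(z+1)q'(z)=q(z)-2B(k/z-m_1).$$
Therefore
$$\langle q'p\rangle=\mu(u)+2kBK(0,u).$$
The function $J$ has no pole at $0$ or $-1$. Its partial fraction expansion is
$$J(z)=Lz+e_0-\frac{u(u+1)}{(z-u)^2}+\frac{u(u+1)\sigma(u)}{z-u}+\sum_{j\geq3}\frac{e_j}{z-x_j}$$
for some constants $e_0$ and $e_j$. By $\langle q\rangle=0$ and (\ref{first}), the terms containing these constants contribute nothing to $\langle qJ\rangle$. We obtain
\begin{multline}
\label{ode}
u(u+1)\{\mu'(u)-\sigma(u)\mu(u)\}-\mu(u)\\
=2kBK(0,u)+L\delta>0.
\end{multline}

Introduce the integrating factor
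$$W(u)=e^{-Lu}\,|1+1/u|\prod_{j=1}^n|u-x_j|^k.$$
It is continuous on $(-\infty,0)$, and away from the $x_j$ it satisfies $W'/W=-\sigma-1/(u(u+1))$. By (\ref{ode}), $(W\mu)'$ has the sign of $u(u+1)$ outside a finite set. So $W\mu$ strictly increases on $(-\infty,-1]$ and strictly decreases on $[-1,0)$. It vanishes at $-1$, and hence nowhere else on $(-\infty,0)$. But $W(x_3)=0$, so $x_3=-1$, and (\ref{first}) gives $\mu(-1)=0$.

Finally let $u\to-1$ in (\ref{ode}). The left side tends to zero, because $(u+1)\sigma(u)$ stays bounded. The right side tends to $2kBK(0,-1)+L\delta>0$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{cov}]
Write $Y=Y_\beta$. For $n=2$ the result follows from (\ref{n2}). Let $n\geq3$ and assume (\ref{ineq}) for smaller $n$.

Suppose first that $Y\leq k^2$. Conditioning on $S_3,\dots,S_n$ gives $A=\E A_*$ and $B=\E B_*$, where $A_*,B_*$ are the quantities in (\ref{AB}) for two variables with total $S_1+S_2$. The case $n=2$ gives $A_*B_*\leq Y-k^2\leq0$, and $A_*>0$, so $B_*\leq0$. By the Cauchy--Schwarz inequality,
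$$-AB\geq\big(\E\sqrt{-A_*B_*}\big)^2\geq k^2-Y.$$
Thus $c\leq Y$.

Suppose next that $Y>k^2$ and that $c>Y$ somewhere. Choose $L_0$ so that the supremum of $c$ over $0<L\leq L_0$ and $x_3,\dots,x_n\in\mathbf{R}$ exceeds $Y$. The supremum is finite, because $c\leq m_1m_2\leq L^2$. Take a maximizing sequence along which $L$ converges and each $x_j$ converges in $[-\infty,\infty]$. The bound $c\leq L^2$ excludes $L\to0$. The bound $c\leq L_0m_1$ and Lemma~\ref{limit}(i) exclude $x_j\to+\infty$. Lemma~\ref{limit}(ii) and the induction hypothesis then exclude $x_j\to-\infty$.

So the supremum is attained. At a maximizing point, $\partial_jc=0$ for $j\geq3$ and $\partial c/\partial L\geq0$, the latter even if $L=L_0$. Also $B>0$, because $AB=c-k^2>0$. This contradicts Lemma~\ref{crit} and proves (\ref{ineq}).

Letting $x_3,\dots,x_n\to-\infty$ and using Lemma~\ref{limit}(ii) shows that $Y$ cannot be lowered.
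\end{IEEEproof}

We use Theorem~2 and Lemma~3 of \cite{Y11} in the form
\begin{equation}
\label{yu}
Y_\beta\leq\beta\quad\hbox{if and only if}\quad\beta\geq\beta_0.
\end{equation}
The only numerical input to the proof in \cite{Y11} is the sign of the difference between the two sides of (\ref{nu0}). The next lemma determines that sign.

\begin{lemma}
\label{sign}
As a function of $\beta\in(0,2)$, the quantity
$$\sqrt{4-\beta}\,r_\nu(\sqrt{4-\beta})-(2-\beta)$$
has exactly one zero, $\beta_0$, and $1/2<\beta_0<1$. It is negative for $\beta<\beta_0$ and positive for $\beta>\beta_0$.
\end{lemma}
\begin{IEEEproof}
Put $g_j=\sqrt{4-\beta}\,r_{\nu+j}(\sqrt{4-\beta})>0$. The recurrence \cite{AS72} (9.6.26) reads
\begin{equation}
\label{cf}
g_j=\frac{4-\beta}{\beta+1+2j+g_{j+1}}.
\end{equation}
Applying it twice shows that $g_0-(2-\beta)$ has the sign of $g_2-\rho$, where
$$\rho=\frac{6-4\beta}{\beta^2-2\beta+2}-\beta-2.$$
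For $\beta\geq1$ we have $\rho<0<g_2$. For $\beta\leq1/2$ we have $g_2<(4-\beta)/5\leq\rho$, since
$$\rho-\frac{4-\beta}5=\frac{2(1-2\beta)(1+\beta)^2}{5(\beta^2-2\beta+2)}.$$
It remains to show that $g_2-\rho$ strictly increases on $[1/2,1]$. There
$$\rho'=-1+\frac{4(\beta^2-3\beta+1)}{(\beta^2-2\beta+2)^2}<-1.$$
Truncate (\ref{cf}) by setting $g_m=0$ for a large $m$. For $2\leq j<m$ we have $0<g_j<1$ and
$$-g_j'=\frac{1+g_j(1+g_{j+1}')}{\beta+1+2j+g_{j+1}},$$
so downward induction gives $-1\leq g_j'\leq0$. For $j\geq2$ the maps in (\ref{cf}) contract by a factor of at most $4/25$, so the truncations converge as $m\to\infty$. Hence $g_2+\beta$ is nondecreasing, which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Assume (iii), and let $\Phi(x)=\beta\log\Delta(x)+\log M(ax)$ on the set $x_1>\dots>x_n$. Theorem~\ref{cov} and (\ref{yu}) give
\begin{equation}
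\label{mixed}
\partial_i\partial_j\Phi\geq\frac{\beta-Y_\beta}{(x_i-x_j)^2}\geq0,\qquad i\neq j.
\end{equation}
This set is convex and closed under $\wedge$ and $\vee$. Integrating (\ref{mixed}) over the parallelogram with vertices $x\wedge x'$, $x$, $x'$, $x\vee x'$ shows that $e^\Phi$ is MTP$_2$.

Adding $s$ to every $x_j$ adds $as$ to $\Phi$, so the rows of the Hessian of $\Phi$ sum to zero. Therefore, for any $v\in\mathbf{R}^n$,
$$\sum_{i,j}v_iv_j\,\partial_i\partial_j\Phi=-\sum_{i<j}(v_i-v_j)^2\,\partial_i\partial_j\Phi\leq0,$$
and $e^\Phi$ is log-concave. Multiplication by $e^{-|x|^2/2}$ preserves both properties. This proves (i) and (ii).

For the converses, let $a,t>0$, fix $x_1-x_2=2t/a$, and set $x_j=-js$ for $j\geq3$. As $s\to\infty$, Lemma~\ref{limit}(ii) and (\ref{n2}) give
\begin{align}
\label{c1}
\partial_1\partial_2\log f_a&\to a^2\,\frac{\beta-y(t)}{4t^2},\\
\label{c2}
(\partial_1-\partial_2)^2\log f_a&\to a^2\,\frac{y(t)-\beta}{t^2}-2.
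\end{align}
If $\beta<\beta_0$, then by (\ref{yu}) we can choose $t$ with $y(t)>\beta$. The limit in (\ref{c1}) is negative, so (ii) fails. The limit in (\ref{c2}) is positive for large $a$, so (i) fails.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{small}]
The second derivative of $\log M(ax)$ in the direction $v$ is $a^2$ times the variance of $\sum_jv_jD_j$ under the tilted law. This variable lies in an interval of length at most $\sqrt2|v|$, so its variance is at most $|v|^2/2$. Hence $M(ax)e^{-|x|^2/2}$ is log-concave if $|a|\leq\sqrt2$, and so is $f_a$.

For the converse we may assume $a>\sqrt2$, by reflection. As $\beta\downarrow0$ we have $r_\nu'(t)\to1-\tanh^2t$. The limit in (\ref{c2}) is thus positive if we take $t$ small and then $\beta$ small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollaries~\ref{wish} and \ref{bbp}]
By \cite[Theorem 3.2.18]{Mu82}, the Wishart eigenvalue density is proportional to
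$$e^{\Phi(x)}\prod_jx_j^{(N-n-1)/2}e^{-x_j/2},\qquad x_1>\dots>x_n>0,$$
with $\beta=1$ and $a=\theta/(2+2\theta)$. By the proof of Theorem~\ref{main}, it is log-concave and MTP$_2$. An MTP$_2$ density is positively associated \cite{KR80}. Marginals of a log-concave density, and their distribution and survival functions, are log-concave \cite{P73}. This proves Corollary~\ref{wish}.

Take $a=(1-wn^{-1/3})\sqrt{\beta n/2}$. By \cite[Theorem 1.5]{BV13}, the variables $n^{1/6}(\sqrt{2/\beta}\,x_j-2\sqrt n)$ converge jointly in law to $-\Lambda_{j-1}$, $1\leq j\leq m+1$. Log-concavity of measures is preserved by affine maps and weak limits, and a log-concave law on $\mathbf{R}$ is either a point mass or has a log-concave density \cite{B74}. The variational formula \cite[(1.3)]{BV13} bounds $\Lambda_0$ above by a nondegenerate Gaussian variable, so $\Lambda_0$ is not constant. This proves Corollary~\ref{bbp}.
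\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{two}]
The function $\mathcal{B}_{\mathbf{a}}$ is symmetric in $x$. For $a_1>a_2>a_3=0$, the recursion of Guhr and Kohler \cite{GK02} (see \cite[(3.9)]{PX26}) and (\ref{n2}) give
\begin{multline}
\label{gk}
\mathcal{B}_{\mathbf{a}}(x)\propto\int(u_1-u_2)\prod_{i\leq2,\,j\leq3}|u_i-a_j|^{k-1}\\
\times e^{x_3(a_1+a_2-u_1-u_2)+\psi}\,{\rm d}u_1{\rm d}u_2.
\end{multline}
The integral is over $a_1>u_1>a_2>u_2>0$, and, with $t=u_1-u_2$,
$$\psi=\frac{(u_1+u_2)(x_1+x_2)}2+\phi\Big(\frac{t(x_1-x_2)}2\Big).$$

Take $\beta=\beta_0$, $\tau=\sqrt{4-\beta}$ and $g(t)=tr_\nu(t)$. The Riccati equation $r_\nu'=1-\beta r_\nu/t-r_\nu^2$ gives
$$y=tg'-g=t^2-\beta g-g^2.$$
By (\ref{nu0}), $g(\tau)=2-\beta$. It follows in turn that
$$y(\tau)=\beta,\qquad \eta\equiv g'(\tau)=2/\tau>1,\qquad y'(\tau)=0.$$
Since $y'=tg''$, we also get $g''(\tau)=0$ and $y''(\tau)=2(1-\eta^2)$.

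Let $U_0$ and $V_0$ be independent, with densities proportional to $s^{k-1}(2\tau-s)^{k-1}e^{-s}$ on $(0,2\tau)$ and $s^{k-1}e^{-s}$ on $(0,\infty)$. Then $\Var\,U_0=\tau^2\phi''(\tau)=2k$ and $\Var\,V_0=k$. Put $d=\E V_0-\E U_0$, and for small $\epsilon>0$ choose
$$a_2=\tau+d\epsilon,\qquad a_1=a_2+2\tau\epsilon,\qquad x=(1,-1,1/\epsilon).$$
Normalize the integrand in (\ref{gk}) to a probability density, and write $u_1=a_2+\epsilon U$ and $u_2=\epsilon V$.

As $\epsilon\downarrow0$, all joint moments of $(U,V)$ converge to those of $(U_0,V_0)$. Indeed, on $u_2\leq a_2/2$ the density of $(U,V)$ is proportional to that of $(U_0,V_0)$ times a bounded factor that tends pointwise to a positive constant. The region $u_2>a_2/2$ contributes at most $e^{-a_2/(2\epsilon)}$ times a power of $1/\epsilon$.

At our point $x$ we have $2\partial_1\psi=u_1+u_2+g(t)$ and $4\partial_1^2\psi=y(t)$, where $t=\tau+\epsilon(d+U-V)$ stays in a bounded interval. Taylor expansion about $\tau$ gives
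\begin{align*}
4\,\partial_1^2\log\mathcal{B}_{\mathbf{a}}&=\E\,y(t)+\Var\{u_1+u_2+g(t)\}\\
&=\beta+3k(1-\eta^2)\epsilon^2\\
&\quad+\{2k(1+\eta)^2+k(1-\eta)^2\}\epsilon^2+o(\epsilon^2)\\
&=\beta+k(6+2\eta)\epsilon^2+o(\epsilon^2).
\end{align*}
On the other hand, $4\beta\,\partial_1^2\log\Delta=-\beta-8k\epsilon^2+o(\epsilon^2)$. So $\Psi=\beta\log\Delta+\log\mathcal{B}_{\mathbf{a}}$ satisfies
$$4\,\partial_1^2\Psi=2k(\eta-1)\epsilon^2+o(\epsilon^2).$$
Fix $\epsilon$ so that this is positive. By symmetry we may reorder the coordinates of $x$ to be decreasing.

By (\ref{gk}), the rows of the Hessian of $\Psi$ sum to zero. A positive diagonal entry therefore forces a negative off-diagonal entry, and MTP$_2$ fails. Replacing $(\mathbf{a},x)$ by $(\lambda\mathbf{a},x/\lambda)$ multiplies the Hessian by $\lambda^2$. For large $\lambda$ the positive entry exceeds $1$, so the Gaussian factor cannot restore log-concavity. Both strict inequalities persist for $\beta$ near $\beta_0$, because (\ref{gk}) and its derivatives in $x$ are continuous in $\beta$.
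\end{IEEEproof}

\end{document}
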